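# Which Inner Products Allow Fast Binary Matrix Factorization?

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-$k$ Binary Matrix Factorization (BMF) can be approximated in time doubly exponential in $k$ under any inner product, and in singly exponential time under a few. We determine where the boundary lies, assuming the randomized Exponential Time Hypothesis.

For an inner product $f(\sum_\ell u_\ell v_\ell)$ with $f:\mathbb N\to\{0,1\}$, a $(1+\epsilon)$-approximation in $2^{\mathrm{poly}(k/\epsilon)}\mathrm{poly}(mn)$ time exists **if and only if $f$ is periodic with prime-power period**. Over a finite semiring, it exists **if and only if the semiring is a ring**, and all other finite semirings require doubly exponential time. The remaining periodic $f$, such as divisibility by 6, have complexity strictly between singly and doubly exponential.

## 1. Introduction

The input to BMF is a binary $m\times n$ matrix $A$. The task is to choose $u_1,\dots,u_m,v_1,\dots,v_n\in\{0,1\}^k$ minimizing the number of entries with $A_{i,j}\neq\langle u_i,v_j\rangle$. When the inner product is binary valued, this is the squared Frobenius error. Equivalently, one approximates a bipartite graph by superposing $k$ bicliques, and the inner product says how they combine.

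Ban et al. (2019) and Fomin et al. (2018) gave generic $(1+\epsilon)$-approximations whose time is doubly exponential in $k$. For the Boolean inner product this is unavoidable (Chandran et al., 2016). Kumar et al. (2019) showed that other inner products behave differently. They obtained constant-factor approximations in $2^{\mathrm{poly}(k)}\mathrm{poly}(mn)$ time over the integers and, with output rank $O(k\log m)$, over $\mathrm{GF}(2)$. Velingker et al. (2023) improved the factor to $1+\epsilon$, still relaxing the rank over $\mathrm{GF}(2)$.

We ask what separates the easy inner products from the hard ones, and answer this for two families.

- A *rule* is a function $f:\mathbb N\to\{0,1\}$. It defines $\langle u,v\rangle=f(u\cdot v)$, where $u\cdot v$ is computed over the integers. Rules describe all ways of deciding an edge from the number of bicliques containing it.
- For a *finite semiring* $R$ with $0\ne1$, the entries of $A$, $u_i$ and $v_j$ lie in $R$, and $\langle u,v\rangle=\sum_\ell u_\ell v_\ell$.

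### 1.1. Our contributions

The rule or semiring is fixed, and $f(t)$ is assumed computable in $2^{O(t)}$ time. A rule is *periodic* if, for some $q\ge1$, $f(t+q)=f(t)$ for all $t\ge0$. Our lower bounds assume that, for some $\delta>0$, 3SAT on $\nu$ variables has no randomized $2^{\nu^\delta}$-time algorithm. This follows from the randomized Exponential Time Hypothesis.

The table collects Theorems 5, 15 and 17, omitting factors $\mathrm{poly}(mn)$.

| Inner product | Time for a $(1+\epsilon)$-approximation | Impossible time |
|---|---|---|
| Prime-power period, or finite ring | $2^{\mathrm{poly}(k/\epsilon)}$ | |
| Any other periodic rule | $2^{2^{O(k/\log k)}\mathrm{poly}(1/\epsilon)}$ | $2^{\mathrm{poly}(k)}$ |
| Rule that is not eventually periodic | $2^{2^{O(k)}\mathrm{poly}(1/\epsilon)}$ (known) | $2^{\mathrm{poly}(k)}$ |
| Eventually periodic but not periodic rule, or finite semiring that is not a ring | $2^{2^{O(k)}\mathrm{poly}(1/\epsilon)}$ | $2^{2^{o(k)}}$ |

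All the algorithms output rank $k$, including over $\mathrm{GF}(2)$.

The lower bounds are the main contribution. With one exception they hold for deciding whether the error can be zero, and hence for every approximation factor. The exception is the family of *twisted* rules $f(t)=(t+g(t))\bmod2$, where $g$ is nonconstant with odd prime-power period. For these we prove hardness of some fixed factor $1+\epsilon_0$.

### 1.2. A motivation and an application

Kumar et al. (2019) were motivated by displays that show an image as a sequence of binary rank-one frames. A rule models a pixel's response to the number of frames that light it. Our results show that every threshold response, such as "lit at least twice", makes the problem doubly exponential.

They also show that discarding information can make factorization harder. Fitting a matrix over $\mathbb Z_6$ takes singly exponential time, while fitting only a zero pattern modulo 6 with binary factors does not.

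## 2. Technical overview

The algorithm follows the guess-a-sketch schema of Kumar et al. (2019), with coresets as in Velingker et al. (2023).

**Input:** $A$, $k$ and $\epsilon$. **Output:** factors of rank $k$.

1. Reduce $A$ to $\mathrm{poly}(2^k/\epsilon)$ weighted rows and columns.
2. Guess a few rows, their factor vectors, and new weights for them.
3. Fit each column to the guessed rows, and then each row to the columns.
4. Lift the best solution back to $A$.

The number of guessed rows is governed by the *chain length* of the inner product.

The lower bounds use *masks*: large families of vectors for which adding a constant to the inner product changes only the diagonal entries. A mask lets us write a sparse graph coloring problem into a matrix, with only constantly many coordinates holding the colors. The difficulty is that a factorization need not resemble the intended one. We therefore include the complete inner product table of all the other coordinates. This leaves each row boundedly many possible vectors, which a subsampling argument turns into a coloring.

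It remains to find masks. For nonperiodic rules they come from Hindman's theorem. For composite periods they come from Boolean functions that have low degree in different characteristics and differ at a single point. Twisted rules need a separate reduction.

## 3. BMF with short chains

Let $H:X\times Y\to\Sigma$ be any inner product, given as a table, with $|X|,|Y|\le2^k$. A *chain* is a sequence of triples $(u_i,v_i,v_i')$ with
$$H(u_j,v_j)\ne H(u_j,v'_j),\qquad H(u_i,v_j)=H(u_i,v_j')\quad(i<j).$$
Let $\lambda\ge1$ bound the length of chains. This is the eluder dimension of Russo & Van Roy (2013). Its role in sampling appears in Wang et al. (2020) and Brakensiek & Guruswami (2025).

**Theorem 1 (Huang & Vishnoi (2020))** *Given a Euclidean point set, one can find in polynomial time, with probability $9/10$, a weighted subset of $\mathrm{poly}(\kappa/\epsilon)$ points that preserves the $\kappa$-means cost of every set of $\kappa$ centers up to a factor $1\pm\epsilon$.*

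Encode symbols as orthogonal unit vectors. For fixed $v_1,\dots,v_n$, the least error is half the $2^k$-means cost of the rows of $A$ with centers $(H(u,v_j))_j$, $u\in X$. We can thus replace the rows by a coreset. We then do the same for the columns, scaling coordinates by the square roots of the row weights.

At most $N=\mathrm{poly}(2^k/\epsilon)$ rows and columns remain. A solution lifts with loss $1+O(\epsilon)$: fit all columns to its row vectors, and then all rows to those columns.

Let $w_i$ be the row weights and $(u_i),(v_j^*)$ an optimum of the reduced instance. Put $c_j(v)=\sum_iw_i[A_{i,j}\ne H(u_i,v)]$. As in active regression (Chen & Dereziński, 2021), we estimate differences of costs.

**Lemma 2** *There are a multiset $I$ of $O(\lambda\epsilon^{-2}\log^2(2^kN))$ rows and integers $r_i\in[N]$ such that, for every $j$, any minimizer $v$ of $\sum_{i\in I}r_iw_i[A_{i,j}\ne H(u_i,v)]$ satisfies $c_j(v)\le\frac{1+\epsilon}{1-\epsilon}c_j(v_j^*)$.*

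**Proof:** Consider the sets $D(v,v')=\{i:H(u_i,v)\ne H(u_i,v')\}$, ignoring rows that lie in none. Process the rows by decreasing weight. Put row $i$ into the first layer that is disjoint from some $D\ni i$, and let $r_i$ be the index of that layer.

Each layer is a chain, so $S=\sum_i1/r_i\le\lambda(1+\ln N)$. Every $D\ni i$ contains a row of weight at least $w_i$ from each earlier layer, so $w(D)\ge r_iw_i$.

Sample row $i$ with probability $1/(Sr_i)$ and give it weight $Sr_iw_i$. Fix $j$ and $v$, and let $D=D(v,v_j^*)$. One sample gives an unbiased estimate of $c_j(v)-c_j(v_j^*)$ that vanishes outside $D$. Its magnitude is at most $Sw(D)$ and its second moment is at most $Sw(D)^2$.

By Bernstein's inequality and a union bound, some $O(S\epsilon^{-2}\log(2^kN))$ samples estimate all these differences to within $\epsilon w(D)$. For a minimizer $v$, therefore,
$$c_j(v)-c_j(v_j^*)\le\epsilon w(D)\le\epsilon\,(c_j(v)+c_j(v_j^*)).\qquad∎$$

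There are $(N^22^k)^{|I|}$ ways to guess $I$, the $r_i$ and the $u_i$ for $i\in I$. It remains to bound $\lambda$.

The next fact combines the weighted Balog–Szemerédi–Gowers lemma (see Tao, 2015) with the polynomial Freiman–Ruzsa theorem (Gowers et al., 2024, Theorem 1.1).

**Fact 3** *Let $\mu$ be a symmetric distribution on a finite abelian group of exponent dividing $q$. If $\|\mu*\mu\|_2\ge\|\mu\|_2/P$ with $P\ge2$, then $\mu$ gives mass $P^{-O_q(1)}$ to a coset of a subgroup of order at most $P^{O(1)}\|\mu\|_2^{-2}$.*

**Lemma 4** *At rank $k$, the chain length is*

1. *at most $k\log_2|R|$ for a finite ring $R$;*
2. *$O(k^{q-1})$ for a rule of prime-power period $q$;*
3. *$2^{O(k/\log k)}$ for every periodic rule.*

**Proof:** (1) The additive groups $\{d:u_i\cdot d=0\text{ for all }i\le j\}$ strictly decrease along a chain.

(2) Let $q$ be a power of $p$. By Lucas's theorem, $f(t)$ is a linear combination of $\binom t0,\dots,\binom t{q-1}$ modulo $p$. So the matrix $(f(u\cdot v))_{u,v}$ has rank $O(k^{q-1})$ over $\mathrm{GF}(p)$. The rows in a chain are linearly independent.

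(3) We adapt the arguments of Bhowmick et al. (2014) and Ben-Sasson et al. (2014). Let $q$ be the period. Keep a $q^{-2}$ fraction $I$ of the chain on which $(u_i\cdot v_i,u_i\cdot v_i')$ has a fixed value $(a,a')$ modulo $q$. Since $f(a)\ne f(a')$, the vector
$$M_{ij}=(u_i\cdot v_j-a,\ u_i\cdot v_j'-a',\ u_j\cdot v_i-a,\ u_j\cdot v_i'-a')\in\mathbb Z_q^4$$
vanishes exactly when $i=j$.

For $\theta\in\mathbb Z_q^4$, let $2^{r_\theta}$ be the order of the group generated by the rows of $(\theta\cdot M_{ij})_{i,j\in I}$. The columns generate its dual group. We have $r_\theta=O(k)$, and shrinking $I$ never increases $r_\theta$.

Suppose $|I|\ge2q^4$. Then $\sum_\theta\mathbf E_{i,j}\,e^{2\pi\mathrm i\,\theta\cdot M_{ij}/q}=q^4/|I|\le1/2$. Each $\theta$ with $r_\theta=0$ contributes 1. So some $\theta$ with $r=r_\theta>0$ has *bias* (the absolute value of its term) at least $\beta=1/(2q^4)$.

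If $r$ is below a suitable constant, keep a constant fraction of $I$ with equal rows. The diagonal is zero, so $r_\theta$ becomes 0.

Otherwise let $\mu_0$ and $\nu_0$ be the laws of a random row and a random column. Let $\mu_{s+1}$ be the law of the difference of two independent samples of $\mu_s$, and define $\nu_{t+1}$ likewise. As $2^{-r}\le\|\mu_s\|_2^2\le1$, Fact 3 applies with $P=2^{O(r/\log r)}$ to some $\mu_s$ and some $\nu_t$ with $1\le s,t\le\frac14\log_2r$.

Cauchy–Schwarz and Parseval bound the bias of this pair from below and above, giving
$$\beta^{2^{s+t}}\le2^{r/2}\|\mu_s\|_2\|\nu_t\|_2 .$$
So one of the two subgroups, say the first, has order at most $2^{r/2+O(r/\log r)}$. Since $\mu_s$ is a convolution of $\mu_0$ with another distribution, some coset contains a $2^{-O(r/\log r)}$ fraction of the rows. Keeping those indices makes $r_\theta\le2r/3$.

Repeat until $|I|<2q^4$. Each $r_\theta$ falls geometrically, so the total loss is $2^{O(k/\log k)}$. ∎

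We have proved the following.

**Theorem 5** *For every inner product $H$, a $(1+\epsilon)$-approximate factorization can be found with probability $4/5$ in time $2^{O(\lambda\epsilon^{-2}(k+\log(1/\epsilon))^3)}\mathrm{poly}(mn)$. Lemma 4 and the trivial bound $\lambda\le|X|$ give the upper bounds in the table.*

## 4. BMF with masks

We treat both families together. For a rule let $\Gamma=\{0,1\}$. For a semiring let $\Gamma=R$, let $f$ be the identity, and read an integer $b$ as $b\cdot1$.

A *mask* of length $k_0$, size $M$ and shift $b\ge1$ is a distribution on *names* $z$, with vectors $u_z,v_z\in\Gamma^{k_0}$, such that:

- $f(u_z\cdot v_z+b)\ne f(u_z\cdot v_z)$ always;
- $f(u_z\cdot v_{z'}+b)=f(u_z\cdot v_{z'})$ with probability at least $1-1/M$ for independent $z,z'$.

The second condition fails when $u_z=u_{z'}$, so $M\le|\Gamma|^{k_0}$. All our masks are efficiently samplable.

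**The semiring mask.** Let $R$ not be a ring. Choose $b$ so that $e=b\cdot1$ satisfies $e+e=e$. Then $e\ne0$, since otherwise 1 would have an additive inverse.

Take $u_z$ uniform in $R^{k_0}$. Let $v_z$ equal $e$ where $u_z$ is 0, and 0 elsewhere. Then $u_z\cdot v_z=0$. If some coordinate is 1 in $u_z$ and 0 in $u_{z'}$, then $u_z\cdot v_{z'}$ has a summand $e$, and adding $e$ changes nothing. So the size is $2^{\Omega(k_0)}$. For semirings we always use this mask.

### 4.1. Tools

**Theorem 6 (Huang (2013))** *For every large $L$, it is NP-hard to distinguish $L$-colorable graphs from graphs needing $2^{\Omega(L^{1/3})}$ colors, even when the degree is bounded in terms of $L$.*

The degree is bounded because the graphs are conflict graphs of constant-size tests on a bounded-degree Label Cover instance.

The next lemma is a version of known subsampling results (Alon et al., 2003; Aaronson et al., 2014).

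**Lemma 7** *In a cooperative game, let $P$ players receive independent questions and each give one of $Q$ answers, with payoff in $[0,1]$. Replace each question distribution by the empirical distribution of $s\ge\mathrm{poly}(P,\log Q,B,1/\eta)$ independent samples. Then the value grows by more than $\eta$ with probability at most $2^{-B}$.*

**Proof:** Treat one player at a time, with $\theta=\eta/(4P)$. Fix the samples $z_j$ and this player's answers $\alpha_j$ in an optimal strategy for the new game.

For each tuple of questions, the other players have at most $Q^P$ tuples of answers. Apply Hoeffding's inequality to these, and average over the questions. This gives a multiset $J$ of $r=O(P\log Q/\theta^2)$ indices such that every strategy of the others earns the same, up to $\theta$, against $(z_j,\alpha_j)_{j\in J}$ as against all $s$ pairs.

Take a canonical best response to $(z_j,\alpha_j)_{j\in J}$, and let $h(z)$ be the payoff of the best answer to $z$ against it. The new value is at most $2\theta+\frac1s\sum_jh(z_j)$, while $\mathbf E\,h$ is at most the old value.

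For fixed $J$ and $(\alpha_j)_{j\in J}$, the function $h$ depends only on the samples in $J$. Hoeffding's inequality for the other samples and a union bound limit the increase to $3\theta+r/s$, except with probability $(sQ)^re^{-2\theta^2s}$. ∎

We also need a counting statement in the spirit of Frankl & Rödl (1987).

**Lemma 8** *For each $\gamma>0$ there are $c,\delta>0$ such that the following holds for large $k$ and $1\le\zeta\le\sqrt{\ln k}$. Let $Y\subseteq\{0,1\}^k$ have density at least $\gamma$. Then all but $2^{k-\delta k/\zeta^4}$ vectors $x$ have weight $|x|\in[k/3,2k/3]$ and satisfy $\Pr_{y\in Y}[x\cdot y=t]\ge k^{-c}$ for all integers $t$ within $\zeta\sqrt k$ of $|x|/2$.*

**Proof:** By Chebyshev's inequality and averaging, $Y$ has density at least $\gamma/2$ in a slice $\{|y|=j\}$ with $j=k/2\pm O(\sqrt k)$. This slice has measure $\Omega(k^{-1/2})$. Let $y$ be uniform in it.

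Fix $w\in[k/3,2k/3]$ and $t$. For $x,x'$ of weight $w$, put
$$\mu=\Pr[x\cdot y=t],\qquad r=\frac{k\,x\cdot x'-w^2}{w(k-w)}.$$
If $|r|\le1/10$, the four Venn regions of $x,x'$ have size $\Theta(k)$. Apply the de Moivre–Laplace formula to the weights of a uniform vector in these regions. Its relative error is $o(1)$ for deviations up to $k^{0.6}$, and larger deviations are negligible. Sum over the weight in $x\cap x'$ and condition on total weight $j$.

The point probabilities of $(x\cdot y,x'\cdot y)$ are then asymptotically Gaussian, with means $wj/k$, variances $w(k-w)/(4k)$ and correlation $r$. The value $t$ lies $\xi=O(\zeta)$ standard deviations from the mean. Hence $\mu\ge k^{-O(1)}$ and
$$\Pr[x\cdot y=x'\cdot y=t]=(1+o(1))\,\mu^2(1-r^2)^{-1/2}e^{r\xi^2/(1+r)}.$$
For a small constant $\eta$, this is at most $(1+\gamma/16)\mu^2$ whenever $|r|\le\eta/\zeta^2$.

Let $X$ consist of the $x$ of weight $w$ with $\Pr[x\cdot y=t\mid y\in Y]\le\mu/2$. As a function of $y$, the quantity $\Pr_{x\in X}[x\cdot y=t]$ has mean $\mu$ and variance at least $\gamma\mu^2/8$. So at least a $\gamma\mu^2/16$ fraction of pairs in $X$ have $|r|>\eta/\zeta^2$.

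By the hypergeometric tail bound, each $x$ has only $2^{k-\Omega(k/\zeta^4)}$ such partners. This bounds $|X|$. Now sum over $w$ and $t$, and add the $2^{k-\Omega(k)}$ vectors of other weights. ∎

Call $t$ a *change point* of a rule if $f(t)\ne f(t+1)$. Let $t_1$ be the first one.

**Fact 9** *Distinct binary vectors $u,u'$ of weight above $t_1$ satisfy $f(u\cdot v)\ne f(u'\cdot v)$ for some $v$ of weight $t_1+1$.*

Indeed, if $u\not\subseteq u'$, take $v\subseteq u$ with $v\not\subseteq u'$.

### 4.2. The reduction

Fix a nonconstant rule, or a semiring that is not a ring, and a mask. Put
$$L=2^\ell,\qquad C=2b\ell,\qquad F=\max\{4|\Gamma|^C,\,2^{(C+1)(C+3)}\}.$$
Since $F=2^{O(\ell^2)}$, for a large constant $\ell$ Theorem 6 makes it NP-hard to tell whether a bounded-degree graph $G$ is $L$-colorable or not even $F$-colorable.

Let $G$ have $N$ vertices. Orient its edges and partition them into $T=O(1)$ matchings, called *types*. Add half-edges, which have a tail but no head, so that each vertex meets exactly one edge of each type.

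We choose a dimension $K$, split into $T$ mask blocks and possibly a padding block, and set $k=K+C$. For rules, let $\kappa=Dk_0$ if $f$ is eventually periodic and $\kappa=Dk_0^2$ otherwise, where $D$ is a large constant. There are three cases.

- **Semiring.** Take $K=Tk_0$ and no padding.
- **Flat: no change point lies in $[\kappa,16\kappa]$.** We replace the mask. Let $t^*$ be the last change point below $\kappa$. Take $u_z$ uniform among vectors in $\{0,1\}^{8\kappa}$ of weight above $\kappa$. Let $v_z$ be its complement together with $t^*$ of its ones. Then $u_z\cdot v_z=t^*$, while $u_z\cdot v_{z'}\in[\kappa,8\kappa]$ except with probability $2^{-\Omega(\kappa)}\le1/M$. Reset $b=1$ and $C=2\ell$, and take $K=8\kappa T$ with no padding.
- **Steep: some change point $t_0$ lies in $[\kappa,16\kappa]$.** Replace $u_z,v_z$ by $(u_z,\bar u_z),(v_z,0)$ and take $K=4t_0$. A *padding* is any vector on the remaining $K-2Tk_0$ coordinates with exactly half of them 1.

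For each edge, sample $s$ independent names. Every row and column of $A$ has a *label* in $\Gamma^K$:

- Each vector in $\Gamma^K$ labels one *frame row* and one *frame column*.
- A *vertex row* $(a,\mathbf z,w)$ consists of a vertex $a$, one sample $z_i$ from its edge of each type $i$, and a padding $w$. Its label is $u(\mathbf z,w)=(u_{z_1},\dots,u_{z_T},w)$.
- An *edge column* $(e,z)$ consists of an edge and one of its samples. Its label is $v_z$ in the block of $e$'s type and zero elsewhere.

The entry for labels $u,v$ is $f(u\cdot v)$, with one exception. It is $f(u\cdot v+b)$ in row $(a,\mathbf z,w)$ and column $(e,z)$ when $a$ is the head of $e$ and $z$ is the sample that $\mathbf z$ takes from $e$.

**Completeness.** Except with probability $(sTN)^2/M$, all pairs of distinct samples satisfy the second mask condition. Suppose $\chi:V(G)\to\{0,1\}^\ell$ is a proper coloring.

Append $(\chi(a),\overline{\chi(a)})$, with each bit repeated $b$ times, to the labels of the rows of $a$. For each edge with two ends, pick a position that is 1 at the head and 0 at the tail. Append the indicator of its $b$ copies to that edge's columns. Append zeros to all other labels. This is an exact factorization of rank $k$.

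For soundness, define a *list system* to be a map $\Lambda$ from $T$-tuples of names to subsets of $\Gamma^k$ with $\Pr_{\mathbf z}[|\Lambda(\mathbf z)|\le F]\ge1/2$.

**Lemma 10** *Suppose $sN\le M$. There is a collection of $2^{k^{O(1)}}$ list systems, independent of the samples, with the following property. For every exact rank-$k$ factorization of $A$, there are a system $\Lambda$ in the collection and a padding $w$ such that the vector of each row $(a,\mathbf z,w)$ lies in $\Lambda(\mathbf z)$.*

**Proof:** *Semiring and flat cases.* Record the vectors assigned to the frame columns whose labels are unit vectors (semiring case) or have weight $t_1+1$ (flat case). This takes $k^{O(1)}$ bits. Let $\Lambda(\mathbf z)$ contain the vectors that give the correct entries for label $u(\mathbf z)$ in these columns.

Different labels have disjoint lists, by Fact 9 in the flat case. The label is uniform on at least half of $\Gamma^K$. So $\mathbf E|\Lambda(\mathbf z)|\le2|\Gamma|^C$, and Markov's inequality applies.

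*Steep case.* Let $Y$ be the set of vectors assigned to frame columns. For $y\in Y$, let $v(y)$ be the label of one such column. By Fact 9, $Y$ has density at least $2^{-C-1}$.

A *move* is a nonzero $d\in\{0,\pm1\}^k$ with at most $C+2$ nonzero entries. Call it *popular* if $Y_d=\{y\in Y:y+d\in Y\}$ has density at least $\gamma$. For a small $\gamma=\gamma(C)>0$:

(i) *Every set $S$ of $C+2$ coordinates supports a popular move.* The subcubes with free coordinates $S$ contain at least two points of $Y$ on average. So a constant fraction contain at least two, and we apply pigeonhole to their difference.

(ii) *Every set $S$ of $2^{C+3}$ coordinates supports a popular move $e_i-e_j$.* For uniform $y$, on average at least four $i\in S$ have $y\oplus e_i\in Y$. So with constant probability three do. Two of these have $y_i=y_j$, and the corresponding points differ by $\pm(e_i-e_j)$. Apply pigeonhole again.

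Call $x$ *good* if it satisfies the conclusion of Lemma 8 for every popular $Y_d$. Here $\zeta=1$ if $f$ is eventually periodic, and $\zeta=\sqrt{\ln k}$ otherwise.

There are $Ns^T\le2^{Tk_0}$ pairs $(a,\mathbf z)$. For each pair, different paddings receive different vectors, by Fact 9. So at most $2^{Tk_0}k^{O(1)}2^{k-\delta k/\zeta^4}$ paddings give some row a vector that is not good. For large $D$ this is less than $2^{K-2Tk_0}/K$, a lower bound on the number of paddings. Fix a padding $w$ all of whose rows have good vectors.

Let $x$ be one of these vectors. We claim that some change point $t$ has both $t$ and $t+1$ within $\zeta\sqrt k$ of $|x|/2$.

If $f$ is eventually periodic, its change points have bounded gaps, since $t_0$ is large. This gives the claim. In general, the row's label has weight $2t_0$. It therefore has inner product $t_0$ with an $\Omega(k^{-1/2})$ fraction of frame labels, and likewise $t_0+1$. So $f(x\cdot y)$ takes each value on an $\Omega(k^{-1/2})$ fraction of all $y$. But $x\cdot y$ is within $\sqrt{k\ln k}$ of $|x|/2$ except with probability $2k^{-2}$. So $f$ is not constant in that window, as claimed.

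By random sampling, each popular $Y_d$ has a subset $Y_d'$ of size $k^{O(1)}$ on which every good $x$ attains every inner product in its window. Say that a label $u$ *reacts* to $d$ if $f(u\cdot v(y))\ne f(u\cdot v(y+d))$ for some $y\in Y_d'$. Define $\Lambda(\mathbf z)$ to be the set of $x$ such that, for every popular $d$,
$$x\cdot d\ne0\ \text{ if }u(\mathbf z,w)\text{ reacts to }d,\qquad |x\cdot d|\ne1\ \text{ otherwise.}$$

The true vector $x$ lies in this list. Indeed, $f(x\cdot y)=f(u\cdot v(y))$ on $Y$, so $x\cdot d=0$ prevents a reaction. If $x\cdot d=1$, a point with $x\cdot y=t$ causes one. If $x\cdot d=-1$, a point with $x\cdot y=t+1$ does.

The system is described by $w$, the popular moves and the label pairs, in $k^{O(1)}$ bits.

Finally we bound the lists. Each popular move $e_i-e_j$ fixes $x_i\oplus x_j$. By (ii), the graph of these pairs has fewer than $2^{C+3}$ components. So a member of the list is determined by one coordinate from each component. By (i), the list shatters no set of $C+2$ coordinates, since either the zero pattern or a unit pattern is excluded. The Sauer–Shelah lemma gives $|\Lambda(\mathbf z)|\le2^{(C+3)(C+1)}$. ∎

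**Soundness.** Suppose $G$ is not $F$-colorable, and fix a list system $\Lambda$. Consider a game whose players are the edges and half-edges. Player $e$ receives a name $z_e$ and answers $y_e\in\Gamma^k$.

Let $\mathbf z$ be the tuple of names on the edges at a vertex $a$. Call $a$ *happy* if $|\Lambda(\mathbf z)|>F$, or if some $x\in\Lambda(\mathbf z)$ satisfies
$$f(x\cdot y_e)=f\big(u_{z_e}\cdot v_{z_e}+b\,[a\text{ is the head of }e]\big)\quad\text{for all }e\ni a.$$
The payoff is the fraction of happy vertices.

The expected payoff is unchanged if all edges of one type receive the same random name, since each vertex sees one edge per type. All vertices then have the same list, which has size at most $F$ with probability at least $1/2$. In that event they cannot all be happy: by the first mask condition, their witnesses $x$ would properly color $G$. So the value is at most $1-1/(2N)$.

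Apply Lemma 7 with $s=\mathrm{poly}(N,k)$ and a union bound over the collection in Lemma 10. With probability $9/10$, every sampled game has value below 1. An exact factorization would give one of them value 1, so none exists. This proves the following.

**Theorem 11** *Fix the inner product and the shift $b$. There is a constant $c$ such that a mask of length $k_0$ and size at least $(\nu k_0)^c$ yields a randomized $2^{O(k)}$-time reduction from 3SAT on $\nu$ variables to exact rank-$k$ factorization. Here $k=O(k_0)$ for semirings and eventually periodic rules, and $k=O(k_0^2)$ in general.*

## 5. Masks for general rules

Suppose first that $f$ has eventual period $b$ but is not periodic. Let $t$ be the last point with $f(t)\ne f(t+b)$. For uniform $z\in\{0,1\}^h$, the vectors $u_z=(1^t,z,\bar z)$ and $v_z=(1^t,\bar z,z)$ form a mask of size $2^{\Omega(k_0)}$.

Say that $f$ has *superpolynomial masks* if, for one fixed shift and every $d$, it has masks of size $\Omega_d(k_0^d)$.

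**Lemma 12** *Every rule that is not periodic has superpolynomial masks.*

**Proof:** Suppose that, for some $h$, the values $f(t+1),\dots,f(t+h)$ always determine $f(t)$. Then each window of length $h$ is the image of the next under a fixed map on a finite set. Every window lies in the image of every iterate of this map, and hence on a cycle. This makes $f$ periodic, a contradiction.

So arbitrarily long words occur in $f$ after both a 0 and a 1. By compactness, all prefixes of some infinite word $x_1x_2\cdots$ do.

By Hindman's theorem (Hindman, 1974), there are positive integers $b,c_1,c_2,\dots$ such that $x_i$ has the same value for all their nonempty finite sums $i$. Given $d$, choose $a$ such that $f(a)$ has the opposite value and is followed by a sufficiently long prefix of $x$. Then $f(a)\ne f(a+b)$, while $f(a+c)=f(a+c+b)$ for every nonempty subsum $c$ of $c_1,\dots,c_d$.

For $z,z'\in[h]^d$, the number $a+\sum_ic_i[z_i\ne z_i']$ is an inner product of binary vectors of length $O_d(h)$. This is a mask of size $h^d$. ∎

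We turn to composite periods. Write $\deg_p$ for the degree of a Boolean function as a multilinear polynomial over $\mathrm{GF}(p)$.

**Lemma 13** *Let $p$ be a prime and $\mathcal P$ a finite nonempty set of other primes. For every $\theta>0$ there are $n$ and $g,g':\{0,1\}^n\to\{0,1\}$ with $\deg_pg\le\theta n$ and $\deg_{p'}g'\le\theta n$ for all $p'\in\mathcal P$, such that $g-g'=\mathrm{AND}_n$.*

**Proof:** It suffices to obtain degrees $O(\theta n)$.

*Step 1: a product.* We first find Boolean $\alpha,\beta$ with $\alpha\beta=\mathrm{AND}$, where $\deg_p\alpha$ and all $\deg_{p'}\beta$ are an arbitrarily small fraction of the number of variables.

For one prime $p'$ this is due to Barrington et al. (1994). On $n$ variables, let $\alpha$ test whether the number of zeros is divisible by the least power of $p$ above $\sqrt n$. Let $\beta$ do the same for $p'$. Both degrees are $O(\sqrt n)$.

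To add a further prime, take such a pair $(\alpha',\beta')$ for it. On disjoint blocks $w_1,w_2,\dots$, use
$$\alpha'(\beta(w_1),\beta(w_2),\dots)\prod_i\alpha(w_i)\qquad\text{and}\qquad\beta'(\beta(w_1),\beta(w_2),\dots).$$
Degrees multiply under composition, so the relative degrees at most double.

*Step 2: a difference.* Take $\alpha,\beta$ on $t$ variables with relative degree $\theta'$, sufficiently small in terms of $\theta$. Then $\alpha(y)=\sum_Sa_Sy^S$ has at most $2^{\theta t}$ monomials over $\mathrm{GF}(p)$. Let $h=\lceil\theta t\rceil$ and $c=\lceil1/\theta\rceil$, and assign distinct points $\omega_S\in\mathrm{GF}(p^h)$ to the monomials.

Encode $x\in\{0,1\}^t$, injectively and $\mathrm{GF}(p)$-linearly, as a polynomial $P_x$ of degree below $c$ over $\mathrm{GF}(p^h)$. Define
$$g(x,y)=\beta(y)\Big(\sum_Sa_S\,[P_x(\omega_S)=0]\,y^S\Big)^{p-1},\qquad g'(x,y)=g(x,y)\,[x\ne0].$$
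Since $g(0,y)=\mathrm{AND}(y)$, the two functions differ only at $(x,y)=(\mathbf 0,\mathbf 1)$.

Modulo $p$, the degree of $g$ in $x$ is at most $(p-1)^2h=O(\theta t)$. For fixed $x\ne0$, fewer than $c$ monomials survive. So $g'$ is then $\beta(y)$ times a function of at most $c\theta't$ variables. Modulo each $p'$, the degree of $g'$ in $y$ is thus at most $(c+1)\theta't\le\theta t$.

*Step 3: substitution.* Set $y_i=\alpha(w_i)$ and $x_i=1-\beta(w_i)$, for $t$ disjoint blocks $w_i$ of $t$ variables. Then $(x,y)=(\mathbf 0,\mathbf 1)$ exactly when all $t^2$ variables are 1.

Modulo $p$, a monomial of $g$ has at most $t$ factors $y_i$, of degree at most $\theta't$ each. It has $O(\theta t)$ factors $x_i$, of degree at most $t$ each. So $\deg_pg=O(\theta t^2)$. Exchanging the roles of $x$ and $y$ gives the same bound for $\deg_{p'}g'$. ∎

Write $\mathbb Z_q=\prod_pG_p$, where $G_p$ is the component of $p$-power order. The passage from polynomials to vectors below follows Grolmusz (2000). The result is a matching vector family with only three inner product values; see Saraogi (2026) for upper bounds on such families.

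**Lemma 14** *Suppose $Z\subseteq\mathbb Z_q$ is not a product of subsets of the $G_p$. For every $d$ there are $\Omega_d(k_0^d)$ pairs $u_z,v_z\in\{0,1\}^{k_0}$ such that $u_z\cdot v_{z'}\bmod q$ lies in $Z$ exactly when $z\ne z'$.*

**Proof:** There are $a,a'\in Z$ and a prime $p$ such that replacing the $p$-component of $a$ by that of $a'$ leaves $Z$. Apply Lemma 13 to $p$ and the other primes dividing $q$.

Raising a representing integer polynomial to the $q$th power makes it correct modulo the corresponding prime power in $q$. So there is a polynomial $P$ over $\mathbb Z_q$, of degree at most $q\theta n$, that equals $a+(a'-a)g$ in $G_p$ and $a+(a'-a)g'$ in the other components. It lies outside $Z$ at $\mathbf 1$ and in $\{a,a'\}$ elsewhere on the cube.

Take its coefficients in $\{0,\dots,q-1\}$. For $z,z'\in[h]^n$, the number $P([z_1=z_1'],\dots,[z_n=z_n'])$ is an inner product of binary vectors of length $O_\theta(h^{q\theta n})$. Choose $\theta=1/(qd)$. ∎

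Hence a rule of period $q$ has superpolynomial masks unless every set $Z_b=\{t:f(t)=f(t+b)\}$ is a product. Suppose they all are.

Let $p$ be odd and let $b$ generate $G_p$. A cycle of odd length cannot alternate, so $Z_b$ meets every coset of $G_p$. Being a product, $Z_b$ then depends only on the $p$-component. Applying this to every odd $p$ shows that $f$ is a sum modulo 2 of functions $f_p$ on the components.

If two of the differences $f_p(t+1)-f_p(t)\bmod2$ were nonconstant, $Z_1$ would not be a product. A constant difference means that $f_p$ is constant, or that $p=2$ and $f_2$ alternates. So $f$ has prime-power period or is twisted.

Now apply Theorem 11. For masks of exponential size, take $k_0=O(\log\nu)$. For superpolynomial masks, take $k_0=\lceil\nu^\theta\rceil$ with $\theta$ arbitrarily small, and then take $d$ large. This is possible because the constant $c$ does not depend on $d$. We obtain the following.

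**Theorem 15** *Under our assumption, the existence of an exact rank-$k$ factorization cannot be decided*

1. *in $2^{2^{o(k)}}\mathrm{poly}(mn)$ time, for a finite semiring that is not a ring, or for a rule that is eventually periodic but not periodic;*
2. *in $2^{\mathrm{poly}(k)}\mathrm{poly}(mn)$ time, for any rule that is neither twisted nor of prime-power period.*

## 6. BMF with twisted rules

Let $f$ be twisted, with period $q=2q'$ where $q'$ is odd. Then $f$ takes each value on half of the residues. Its change points have period $q'$. The density $\pi$ of the other points lies strictly between 0 and 1, so $\pi$ is not a dyadic rational.

Among the $k$ coordinates, reserve an $s\times s$ grid of cells. Each cell holds $t^*$ coordinates, where $t^*\ge1$ is a change point. Let $o_1,\dots,o_s$ be the indicators of the grid rows, and $o_1',\dots,o_s'$ those of the grid columns. The *star* of a vector $o$ consists of $o$ and all $o\oplus e_i$, $i\in[k]$. Let $\mathcal S$ and $\mathcal S'$ be the unions of the stars of the $o_r$ and of the $o_r'$. Asymptotics below are as $s\to\infty$.

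Call $v$ *readable* if, for at least two indices $r$, the number $o_r\cdot v$ is a change point and $v\not\subseteq o_r$. A $1-o(1)$ fraction of vectors are readable, as are all members of $\mathcal S'$.

The values $f(u\cdot v)$ for $u\in\mathcal S$ distinguish a readable $v$ from every other vector. Indeed, for each such $r$ they certify that the inner product with $o_r$ is a change point. They then reveal all coordinates outside $o_r$.

**Lemma 16** *Let $s$ be large. Suppose maps $\phi,\psi$ into $\{0,1\}^k$ satisfy $f(\phi(u)\cdot\psi(v))=f(u\cdot v)$ for all $u\in\mathcal S$ and $v\in\{0,1\}^k$. Then, after a permutation of coordinates, $\phi$ is the identity.*

**Proof:** Let $v$ be uniform and $y=\psi(v)$. Since $\psi$ is injective on readable vectors, $y$ is within total variation distance $o(1)$ of uniform. We identify events that differ with probability $o(1)$.

Fix $o=o_r$, and put $x_0=\phi(o)$ and $x_i=\phi(o\oplus e_i)$. These vectors are distinct. Let $I^+$ be the coordinates outside $o$ and $I^-$ those inside. Let $E^\pm$ be the event $f(o\cdot v)=f(o\cdot v\pm1)$, which has probability $\pi+o(1)$. For $i\in I^\pm$,
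$$f(x_i\cdot y)\ne f(x_0\cdot y)\iff v_i=1\text{ and }E^\pm\text{ fails}.\tag{1}$$
So these two values agree with probability $(1+\pi)/2+o(1)$. Since $f$ is balanced, the agreement probability tends to $1/2$ as the distance between two vectors grows. Hence all $x_i$ are within distance $O(1)$ of $x_0$.

By the sunflower lemma and pigeonhole, an unbounded number of $i\in I^+$ have $x_i=x^*+d_i$. Here $x^*$ is binary, and the $d_i$ have disjoint nonempty supports and common numbers of entries $+1$ and $-1$. With probability $1-o(1)$, the values $d_i\cdot y$ fill a fixed integer interval $J\ni0$ with $|J|\ge2$. By (1), $E^+$ is the event that $f$ is constant on $x^*\cdot y+J$.

For uniform $y$, this event has probability a multiple of $2^{-|x^*|}$. As $\pi$ is not dyadic, $|x^*|\to\infty$. So $x^*\cdot y$ is asymptotically uniform modulo $q$, and independent of any bounded set of coordinates. The rule is constant on a fraction strictly below $\pi$ of the intervals of three integers. Thus $J=\{0,\sigma\}$ with $\sigma=\pm1$.

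Now take any $i\in I^+\cup\{0\}$ and let $d=x_i-x^*$. By (1) and this independence, $f(t+d\cdot y)=f(t)$ for all $y$ and all $t$ with $f(t)=f(t+\sigma)$. Looking at the two ends of a run of $f$ shows that $d\cdot y$ is never $-\sigma$ or $2\sigma$. Hence $d=0$ or $d=\sigma e_j$ for some $j$.

It follows that $E^+$ is the event that $x_0\cdot y-\xi^+$ is not a change point, where
$$\xi^+=\begin{cases}(1-\sigma)/2&\text{if }x_0=x^*,\\ [\,y_j=(x_0)_j\,]&\text{if }x_0=x^*+\sigma e_j.\end{cases}$$
The same argument for $I^-$ gives a variable $\xi^-$.

Let $\rho>0$ be the density of $t$ such that exactly one of $t-1,t$ is a change point. Computed from $v$, the probability of $E^+\triangle E^-$ is $\rho+o(1)$. Computed from $y$, it is $\rho\Pr[\xi^+\ne\xi^-]+o(1)$. This forces $\xi^+$ and $\xi^-$ to be different constants.

Therefore $x_i=x_0\pm\sigma e_{j_r(i)}$ for $i\in I^\pm$, where $j_r$ is a permutation. By (1), when $E^\pm$ fails we have $v_i=y_{j_r(i)}$ for all $i\in I^\pm$.

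It remains to compare different $r$. Let $\Omega$ be the event that $o_1\cdot v$ and $o_2\cdot v$ are change points. On $\Omega$, each coordinate of $v$ equals a fixed coordinate of $y$, and these coordinates must be distinct. Permute them so that $y=v$ on $\Omega$.

For $r>2$ and each $i$, we get $v_i=v_{j_r(i)}$ on an event of constant probability determined by $o_1\cdot v$, $o_2\cdot v$ and $o_r\cdot v$ modulo $q$. Such an event is asymptotically independent of any two coordinates, so $j_r(i)=i$. The pair $\{1,2\}$ was arbitrary, so all the $j_r$ coincide.

Finally, $\phi(o_r)$ is now $o_r$ or its complement, according to $\sigma$. The complement is impossible, because $\bar o_r\cdot v$ is asymptotically uniform given $\Omega$ and $o_r\cdot v$. ∎

We reduce from Max-Cut on a cubic graph $G$ with $N$ vertices. For some $\delta>0$, it is NP-hard to estimate the least number $\tau$ of uncut edges to within $\delta N$ (Alimonti & Kann, 2000). Orient the edges and split them into five matchings, again called types.

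The set $\{t:f(t)=f(0)\}$ is not a product. So for any fixed $\theta>0$, Lemma 14 gives vectors $u_e,v_e$ of length $k_0=\lceil N^\theta\rceil$ with $f(u_e\cdot v_{e'})\ne f(0)$ exactly when $e=e'$.

**Coordinates.** Take $s=k_0$ and fix $t_2<q$ that is not a change point. Choose grid vectors $u^*,v^*$ with $u^*\cdot o_r'=v^*\cdot o_r=t_2$ for all $r$. Add a block $B$ with $q\le|B|<2q$ and $u^*\cdot v^*+|B|\equiv0\pmod q$. Add two slots of length $k_0$ for each type. Thus $k=O(k_0^2)$.

Each vertex and edge has two *variants*, indexed by $c\in\{0,1\}$:

- $x_a^c$ is $u^*$ on the grid, 1 on $B$, and $u_e$ in slot $c$ of $e$'s type for each $e\ni a$.
- $y_e^c$ is $v^*$ on the grid, 1 on $B$, and $v_e$ in slot $c$ of $e$'s type.

All other coordinates are zero. Then $f(x_a^c\cdot y_e^{c'})\ne f(0)$ exactly when $a\in e$ and $c=c'$.

**The matrix.** We use weights, which become multiplicities after scaling by $2^k$. Let $W=3\cdot2^{7q}$. The rows are:

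- one row of weight 1 for each vertex;
- two *light* copies, numbered 0 and 1, of each vector in $\{0,1\}^k$, each of weight $W2^{-k}$;
- one *heavy* row of weight $8^k$ for each vector in $\mathcal S$.

The columns are defined in the same way from the edges and $\mathcal S'$.

Entry $(a,e)$ differs from $f(0)$ exactly when $a$ is the head of $e$. Every other entry is $f$ of the inner product of the corresponding vectors. A vertex or edge uses its variant $c$ against light copy $c$. Against heavy vectors its two variants agree, by the choice of $t_2$.

If every vertex and edge uses a variant, the light entries cost a known total $c_0=O(N)$, whichever variants are used. The best choice of variants costs $c_0+\tau$.

**No solution is much better.** Consider an optimum, in which we may assume that repeated rows and columns receive equal vectors. It makes no error between heavy and light vectors, or between two heavy vectors.

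By Lemma 16, we may assume the heavy rows receive their intended vectors. Then so do all readable light columns and all heavy columns. By the transposed argument, so do a $1-o(1)$ fraction of the light rows.

Let $x^0,x^1$ be the variants of a vertex or edge, and let $x$ be neither. We claim that some $v$ satisfies $f(x^0\cdot v)=f(x^1\cdot v)\ne f(x\cdot v)$.

If $x$ misses a coordinate of $x^0\cap x^1$, take $t_1+1$ coordinates of that intersection, including the missing one. Otherwise, one of the following exists:

- $v'=e_i$ with $i\in x\setminus(x^0\cup x^1)$;
- $v'=e_i+e_j$ with $i\in x^0\setminus x^1$, $j\in x^1\setminus x^0$ and $x_i=x_j$.

In both cases $x^0\cdot v'=x^1\cdot v'=x\cdot v'\pm1$. Adding coordinates of $B$ moves the smaller value to a change point, which proves the claim.

The claimed property depends only on the weights of $v$ modulo $q$ in seven Venn regions. So it holds for at least a $2^{-7q}$ fraction of all $v$.

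Each vertex or edge therefore pays its share of $c_0$, up to $o(1)$, and pays at least 3 more if it does not use a variant. Replacing all such vectors by variants adds at most three vertex–edge errors per replacement. So the optimum is at least $c_0+\tau-o(N)$.

A $(1+\epsilon_0)$-approximation, for a small constant $\epsilon_0$, thus estimates $\tau$ to within $\delta N$. The matrix has size $2^{O(k)}$, where $k=O(N^{2\theta})$ and $\theta$ is arbitrary. This completes the classification.

**Theorem 17** *Under our assumption, every twisted rule has a constant $\epsilon_0>0$ for which no $(1+\epsilon_0)$-approximation runs in $2^{\mathrm{poly}(k)}\mathrm{poly}(mn)$ time.*

## 7. Conclusions

Singly exponential approximation schemes exist exactly for the rules of prime-power period and, among finite semirings, exactly for the rings. Apart from twisted rules, whenever such a scheme is impossible, so is a singly exponential test for zero error.

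We have not determined the complexity of exact factorization for twisted rules. The true exponent for composite periods is also open, and both of our bounds on it come from matching vector families. Finally, the polynomial exponents in Theorem 5 are not optimized: over $\mathrm{GF}(2)$ the exponent is $O(k^4)$ for constant $\epsilon$.
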